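\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\oi}[2]{\mathopen{]}#1,#2\mathclose{[}}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\lin}{lin}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Representer Theorems and Cheapest Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the representer theorem of Boyer,
Chambolle, De Castro, Duval, de Gournay and Weiss, in its full generality.
Charge $3^d$ for a point whose face in the optimal level set has dimension $d$,
and write a solution as a convex combination of least total cost. This
combination already has the kind and the number of atoms that the theorem
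announces. The theorems of Minkowski, Carath\'eodory, Dubins and Klee are not
invoked, and the only topology used is that of a line.
\end{abstract}

\section{Introduction}

Consider a real vector space $E$, a linear measurement map $\Phi:E\to\R^m$, data
$y\in\R^m$ and a convex regularizer $R:E\to\R\cup\{+\infty\}$. This note is about
the solutions of
\begin{equation}\label{eq:P}
  \min_{u\in E} R(u)\quad\text{s.t.}\quad \Phi u=y. \tag{$\mathcal P$}
\end{equation}
A \emph{representer theorem} builds such solutions from a few \emph{atoms}, whose
shape depends on $R$ and whose number depends on $m$.

\paragraph{Representer theorems for measures}
The model case is the total variation norm on Radon measures.
Zuhovicki\u{\i}~\cite{Z} obtained a solution made of at most $m$ Dirac masses, and
Fisher and Jerome~\cite{FJ} showed that every extreme point of the solution set
has that form.

\paragraph{Representer theorems for general regularizers}
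Boyer et al.~\cite[Th.~1]{B} extended this to convex regularizers and to all
finite-dimensional faces of the solution set. Their atoms are the extreme points,
and the points of extreme rays, of a level set of $R$. Independently, Bredies and
Carioni~\cite{BC} proved that a sparse minimizer exists when $R$ is a suitably
coercive seminorm, using duality and the theorems of Krein--Milman and
Carath\'eodory. Duval~\cite{Dv} later gave an argument based on epigraphs, which
is sharper in the presence of a convex data fitting term.

\paragraph{The convex geometry behind these results}
The proofs in~\cite{B,Dv} follow the work of Dubins~\cite{Du} and
Klee~\cite{K63} on affine sections of convex sets. They bound the dimension of a
face of the level set, and then obtain the atoms by quoting~\cite[(3)]{K63}:
\begin{quote}
\emph{In a $d$-dimensional closed convex set without lines, every point is a
convex combination of at most $d+1$ extreme points, or of at most $d$ points
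taken among the extreme points and the extreme rays.}
\end{quote}
Much of the work lies in this statement, which contains both the unbounded
version of Minkowski's theorem~\cite{K57} and a refinement of Carath\'eodory's
count. To apply it, one must also check that the linear closure of the face is
topologically closed, and carry its extreme points and rays back to the level
set. Henrion, Kru\v{z}\'ik and Weis~\cite[Prop.~3.2]{HKW} recently gave a short
proof of a result of Dubins' type. It concerns linearly compact sets, which have
no rays, and it too passes through a closed face and the theorems of Minkowski
and Carath\'eodory.

\paragraph{Contributions}
We replace this whole chain with one extremal choice, made in the level set
itself. Among all ways of writing a solution as a convex combination of points
$x_i$, we minimize
\[
  \sum_i 3^{\,d(x_i)},\qquad d(x)=\text{dimension of the face of }x.
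\]
At a minimum no point can be split along a chord, so the points are atoms. No
point can be eliminated by an affine relation, so they are few. Both alternatives
of the theorem come from the same count. There are no closures of faces, no
supporting hyperplanes and no compactness arguments. The complete proof consists
of Sections~\ref{sec:notation} and~\ref{sec:proof}, and rests on elementary linear
algebra and the connectedness of $\R$.

The individual moves have earlier sources. The perturbation in Step~1 is that
of~\cite{B}, written without a complement subspace or an inverse of $\Phi$. The
space $T_C(x)$ below appears in~\cite{B} and is studied in~\cite{WS}. Splitting
along a chord is the classical idea behind the Minkowski--Klee theorem
(\cite{K57}, \cite[\S18]{R}). Shifting weights along an affine relation is the
usual way to prove Carath\'eodory's theorem~\cite[\S17]{R}, and the count reached
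in Step~3 is Klee's. What we have not seen elsewhere is the single cost that
drives both moves.

\section{Notation and Preliminaries}\label{sec:notation}

In this section $C\subseteq E$ is any convex set. The terminology is that
of~\cite{B}, and $\oi{a}{b}$ is the open segment between two distinct points.

\paragraph{Lines and recession}
The set $C$ is \emph{linearly closed} if it meets each line in a closed subset of
that line. Its \emph{recession cone} is $\rec(C)=\{v: C+\R_+v\subseteq C\}$, and
its \emph{lineality space} is $\lin(C)=\rec(C)\cap(-\rec(C))$.

\paragraph{Faces and atoms}
The \emph{face} $\F_C(x)$ of $x\in C$ consists of $x$ and of all open segments in
$C$ that pass through $x$. The point $x$ is \emph{extreme} if $\F_C(x)=\{x\}$. An
open half-line $\rho\subseteq C$ is an \emph{extreme ray} if it contains every
segment $\oi{a}{b}$, with $a,b\in C$, that meets it. An \emph{atom} of $C$ is an
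extreme point or a point of an extreme ray.

\paragraph{Two-sided directions}
For $x\in C$, put
\[
  T_C(x)=\{v\in E:\ x\pm\varepsilon v\in C\text{ for some }\varepsilon>0\}.
\]
This set is stable under scaling and, by convexity of $C$, under midpoints, so it
is a linear subspace. Its nonzero vectors are the directions of the open segments
in $C$ through $x$. Thus $x+T_C(x)$ is the affine hull of $\F_C(x)$, and
$\dim\F_C(x)=\dim T_C(x)$.

\paragraph{Decompositions}
A \emph{decomposition} of $x$ is an expression $x=\sum_{i=1}^n\lambda_ix_i$ with
$x_i\in C$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Every decomposition satisfies
\begin{equation}\label{eq:mono}
  x_i-x\in T_C(x)\qquad\text{and}\qquad T_C(x_i)\subseteq T_C(x).
\end{equation}
Indeed, replacing $x_i$ with any $z\in C$ shows that $x+\lambda_i(z-x_i)\in C$.
For the first claim take $z=x$, and note that $x+\lambda_i(x_i-x)\in C$ as well.
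For the second take $z=x_i\pm\varepsilon v$.

\section{The abstract representer theorem}\label{sec:abstract}

Write $t^\star$ for the value of~\eqref{eq:P} and
$C^\star=\{u\in E: R(u)\le t^\star\}$ for the associated level set. The set of
solutions is then $S^\star=C^\star\cap\Phi^{-1}(\{y\})$.

\begin{theorem}[{Boyer et al.~\cite[Th.~1]{B}}]\label{thm:main}
Suppose that $\inf_E R<t^\star<+\infty$, that $S^\star\neq\emptyset$, and that
$C^\star$ is linearly closed and contains no line. If $p\in S^\star$ and
$\F_{S^\star}(p)$ has finite dimension $j$, then
\[
  \dim\F_{C^\star}(p)\le m+j-1,
\]
and $p$ is a convex combination of
\begin{itemize}
  \item[$\circ$] at most $m+j$ extreme points of $C^\star$,
  \item[$\circ$] or at most $m+j-1$ atoms of $C^\star$.
\end{itemize}
Furthermore, independently of $p$ and $j$, one has
$\rec(S^\star)=\rec(C^\star)\cap\ker\Phi$ and
$\lin(S^\star)=\lin(C^\star)\cap\ker\Phi$.
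\end{theorem}

We prove the theorem in Section~\ref{sec:proof}. The same proof covers the
following two variants, both noted in~\cite{B}.

\begin{remark}[The case $t^\star=\inf_E R$]
The inequality $\inf_E R<t^\star$ serves only to lower a rank bound from $m$ to
$m-1$ in Step~1. Without it, the three bounds increase by one. Taking for $R$ the
indicator function of a convex set then yields the Dubins--Klee
theorem~\cite{Du,K63}.
\end{remark}

\begin{remark}[Quasi-convex regularizers]
We use only two consequences of the convexity of $R$: the set $C^\star$ is convex,
and $R<t^\star$ on $\oi{z}{u}$ whenever $R(z)\le t^\star$ and $R(u)<t^\star$. Both
hold for semi-strictly quasi-convex functions.
\end{remark}

\section{Application to two standard regularizers}

Two familiar problems show that both alternatives occur and that neither count
can be lowered. Let $m\ge2$, $N=m+j$ and $E=\R^N$, with canonical basis $(e_i)$.
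Take
\[
  \Phi u=(u_1,\dots,u_{m-1},\,u_m+\dots+u_N),\qquad p=(1,\dots,1),\qquad y=\Phi p.
\]
In both examples $S^\star=\{u\ge0:\Phi u=y\}$ is a $j$-dimensional simplex with
center $p$.

\paragraph{The $\ell^1$ norm}
For $R=\|\cdot\|_1$, the atoms of $C^\star$ are its extreme points $\pm Ne_i$.
Since $p$ has full support, $m+j$ of them are needed.

\paragraph{A linear program}
Let $R(u)=u_1$ if $u_2,\dots,u_N\ge0$, and $R(u)=+\infty$ otherwise. Then
$C^\star$ is a translated orthant with $e_1$ as its only extreme point, so the
first alternative fails. An atom has at most one nonzero coordinate among
$u_2,\dots,u_N$, so $m+j-1$ atoms are needed.

\section{Conclusion}

Theorem~\ref{thm:main} follows from two minimality properties. Since $p$ minimizes
the regularizer, $\Phi$ is not onto on the directions of its face. Since a
decomposition of $p$ minimizes the cost, its points are atoms and their number is
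controlled by the dimension of that face. The extensions in~\cite{B} to level sets
with lines and to data fitting terms are deduced from the theorem and its variant
for $t^\star=\inf_E R$, so they can rest on the same elementary argument.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Abbreviate $C=C^\star$, $T=T_C$ and $d(x)=\dim T(x)$.

\paragraph{Step 1: the face of $p$ is small}
The kernel of $\Phi|_{T(p)}$ is $T_{S^\star}(p)$, which has dimension~$j$. Pick
$u$ with $R(u)<t^\star$. The range of $\Phi|_{T(p)}$ misses $y-\Phi u$. Indeed, if
$\Phi v=y-\Phi u$ and $p+\varepsilon v\in C$ with $\varepsilon>0$, then
\[
  w=\frac{(p+\varepsilon v)+\varepsilon u}{1+\varepsilon}
  \quad\text{satisfies}\quad \Phi w=y,\quad
  R(w)\le\frac{t^\star+\varepsilon R(u)}{1+\varepsilon}<t^\star,
\]
which is impossible. By rank--nullity, $d(p)\le m+j-1$.

\medskip
Now define the \emph{cost} of a decomposition $p=\sum_{i=1}^n\lambda_ix_i$ in $C$
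as $\sum_{i=1}^n3^{d(x_i)}$. It is a positive integer, because $d(x_i)\le d(p)$
by~\eqref{eq:mono}. Decompositions exist, for instance $p=p$, and \emph{we fix one
of least cost}.

\paragraph{Step 2: its points are atoms}
Let $x$ be one of the $x_i$, and put
\[
  K=\{v: x+\R_+v\subseteq C\}=\bigcap_{s>0}s\,(C-x).
\]
Like $C$, the set $K$ is linearly closed and contains no line. In particular
$K\cap(-K)=\{0\}$. We claim that
\begin{equation}\label{eq:cover}
  T(x)\subseteq K\cup(-K).
\end{equation}
Otherwise, for some $v\in T(x)$, the set $C\cap(x+\R v)$ is a segment $[a,b]$ with
$x\in\oi{a}{b}$. By~\eqref{eq:mono}, $T(a)$ and $T(b)$ are subspaces of $T(x)$,
and they miss $v$. Splitting $x$ into $a$ and $b$ then lowers the cost, since
$2\cdot3^{d(x)-1}<3^{d(x)}$. This proves~\eqref{eq:cover}.

If $d(x)\ge2$, then $T(x)$ contains a line $\ell$ that avoids $0$.
By~\eqref{eq:cover}, $\ell$ is the union of its disjoint, closed, proper subsets
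$\ell\cap K$ and $\ell\cap(-K)$. This is impossible, as a line is connected.

If $d(x)=0$, then $x$ is extreme.

If $d(x)=1$, then $T(x)=\R v$ with $v\in K$ by~\eqref{eq:cover}. So
$C\cap(x+\R v)$ is a half-line $e+\R_+v$, and $x$ lies in
$\rho=\{e+sv:s>0\}$. Each $z\in e+\R_+v$ occurs in a two-point decomposition of
$x$, so $T(z)\subseteq\R v$ by~\eqref{eq:mono}. Hence $d(e)=0$ and $d=1$ on
$\rho$. Moreover, a segment $\oi{a}{b}$ with $a,b\in C$ that meets $\rho$ is
parallel to $v$, and therefore lies in $\rho$. Thus $\rho$ is an extreme ray.

\paragraph{Step 3: its points are few}
If all the $x_i$ are extreme, let $I=\{1,\dots,n\}$. Otherwise, number them so
that $d(x_1)=1$, let $x_0$ be the endpoint of the ray $\rho\ni x_1$ found in
Step~2, and set $\lambda_0=0$ and $I=\{0,\dots,n\}$. By Step~1, both alternatives
of the theorem follow from
\[
  |I|\le d(p)+1.
\]

Suppose that this fails. All the $x_i$, $i\in I$, lie in $p+T(p)$
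by~\eqref{eq:mono}; for $x_0$, use $x_0-x_1\in T(x_1)\subseteq T(p)$. So there are
reals $(c_i)_{i\in I}$, not all zero, with $\sum_i c_i=0$ and $\sum_i c_ix_i=0$.
If $0\in I$, choose the overall sign so that $c_0\le0$. Let
$\tau=\min\{\lambda_i/c_i: c_i>0\}$, which is attained at some $k\ge1$. Then
\[
  p=\sum_{i\in I}(\lambda_i-\tau c_i)\,x_i
\]
is a convex combination in which $x_k$ has weight zero. Discard all points of
weight zero.
\begin{itemize}
  \item[$\circ$] If $x_0$ is absent, the cost has dropped, since $x_k$ is gone.
  \item[$\circ$] If $x_0$ is present and $x_1$ is absent, the cost has dropped,
  since a point of cost $3$ was traded for a point of cost $1$.
  \item[$\circ$] If both are present, then $k\ge2$. Merge $x_0$ and $x_1$ into
  their weighted mean, which lies in $\rho$ and so costs the same as $x_1$. The
  cost has dropped, since $x_k$ is gone.
\end{itemize}
Each case contradicts minimality.

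\paragraph{Step 4: recession directions}
Clearly $\rec(C)\cap\ker\Phi\subseteq\rec(S^\star)$. Conversely, let
$v\in\rec(S^\star)$ and take any $q\in S^\star$. Then $q+\R_+v\subseteq S^\star$,
so $\Phi v=0$. For $x\in C$, $s>0$ and $0<\theta\le1$,
\[
  x+sv+\theta(q-x)=(1-\theta)x+\theta\Big(q+\frac s\theta v\Big)\in C.
\]
Letting $\theta\to0$, linear closedness gives $x+sv\in C$, so $v\in\rec(C)$. This
proves the identity for recession cones. Intersecting it with its negative gives
the identity for lineality spaces.\qed

\begin{thebibliography}{11}

\bibitem{B}
C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay, and P.~Weiss.
On representer theorems and convex regularization.
\emph{SIAM J. Optim.}, 29(2):1260--1281, 2019. arXiv:1806.09810.

\bibitem{BC}
K.~Bredies and M.~Carioni.
Sparsity of solutions for variational inverse problems with finite-dimensional
data. arXiv:1809.05045, 2018.

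\bibitem{Du}
L.~E. Dubins.
On extreme points of convex sets.
\emph{J. Math. Anal. Appl.}, 5(2):237--244, 1962.

\bibitem{Dv}
V.~Duval.
An epigraphical approach to the representer theorem.
\emph{J. Convex Anal.}, 28(3):819--836, 2021.

\bibitem{FJ}
S.~D. Fisher and J.~W. Jerome.
Spline solutions to $L^1$ extremal problems in one and several variables.
\emph{J. Approx. Theory}, 13(1):73--83, 1975.

\bibitem{HKW}
D.~Henrion, M.~Kru\v{z}\'ik, and S.~Weis.
Extreme points and faces in the moment problem. arXiv:2606.21391, 2026.

\bibitem{K57}
V.~Klee.
Extremal structure of convex sets.
\emph{Arch. Math.}, 8(3):234--240, 1957.

\bibitem{K63}
V.~Klee.
On a theorem of Dubins.
\emph{J. Math. Anal. Appl.}, 7(3):425--427, 1963. Quoted here after~\cite{B,Dv}.

\bibitem{R}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{WS}
S.~Weis and M.~Shirokov.
The face generated by a point, generalized affine constraints, and quantum
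theory. arXiv:2003.14302, 2020.

\bibitem{Z}
S.~Zuhovicki\u{\i}.
Remarks on problems in approximation theory.
\emph{Mat. Zbirnik KDU}, pages 169--183, 1948. In Ukrainian; quoted here
after~\cite{B}.

\end{thebibliography}
\end{document}
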